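\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Sharp growth conditions for finite-approximate controllability of semilinear parabolic systems by impulses alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast a nonlinearity may grow in an evolution system that is controlled only through its impulses. The generator is self-adjoint and nonpositive with compact resolvent. The nonlinearity may be nonlocal and time dependent, and its norm is $O(\Lambda(\|z\|))$. Suppose that the last impulse operator has dense range and that $\Lambda(r)/r$ is eventually nondecreasing. Then the system is finite-approximately controllable whenever $\int^\infty dr/(\Lambda(r)\sqrt{\log r})=\infty$. If the eigenvalues obey the sharp Weyl law, this condition is also necessary for controllability under all such nonlinearities. We then consider the heat equation with jumps that reset the state to a control supported in an interior subdomain. There the critical growth is $r\exp(-\kappa\sqrt{\log r})$, and we determine the critical value of $\kappa$, leaving only the case of equality open.
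\end{abstract}
\end{frontmatter}

\section{Introduction}

A parabolic system cannot be steered exactly to an arbitrary state. A useful substitute is finite-approximate controllability ($F_A$-controllability): the final state must be close to the target and must agree with it on a given finite-dimensional subspace. Zuazua \cite{Z} proved this property for heat equations with globally Lipschitz nonlinearities and distributed controls.

In an impulsive system the control also acts through jumps of the state. Mahmudov \cite{M} characterized approximate controllability of linear impulsive systems in Hilbert spaces by a resolvent condition of the type introduced in \cite{BM}. Asadzade and Mahmudov \cite{AM} then studied $F_A$-controllability under a perturbation satisfying $\|\mu(t,z)\|\le g(t)\Lambda(\|z\|)$, with $g$ bounded. Their existence theorem allows $\Lambda$ to be unbounded, but their controllability theorem \cite[Theorem 4.2]{AM} requires a bounded $\mu$.

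The heat equation example of \cite{AM} has a special feature. Besides a distributed control, it has jumps $\Delta z(t_k)=-z(t_k)-v_k$, which erase the state and replace it by a control. If the last such control ranges over the whole state space, it alone makes the controllability Gramian strictly positive. The linear system then has no need of the distributed control. This suggests the question of the present paper: \emph{for which growth functions $\Lambda$ do the impulses alone control the semilinear system?} The difficulty is that the nonlinearity acts unopposed after the last impulse, on a state that may have to be very large.

We therefore study the system of \cite{AM} with its distributed control switched off:
\begin{equation}\label{sys}
\begin{cases}
z'(t)=Az(t)+\mu(t,z(t)), & t\in[0,b]\setminus\{t_1,\dots,t_p\},\\
\Delta z(t_k)=B_kz(t_k)+D_kv_k, & k=1,\dots,p,\\
z(0)=z_0.
\end{cases}
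\end{equation}
Here $H$ and $U$ are real Hilbert spaces, $B_k\in L(H)$, $D_k\in L(U,H)$, $v_k\in U$, and $0=t_0<t_1<\dots<t_p<t_{p+1}=b$. We write $\Delta z(t_k)=z(t_k^+)-z(t_k)$ and $T=b-t_p$. The operator $A$ is self-adjoint and nonpositive with compact resolvent.

Our first answer concerns the case where $D_p$ has dense range and $\Lambda(r)/r$ is eventually nondecreasing. The system is $F_A$-controllable for every $\mu$ of growth $\Lambda$ if
\begin{equation}\label{crit}
\int^\infty\frac{dr}{\Lambda(r)\sqrt{\log r}}=\infty .
\end{equation}
Under the sharp Weyl law the converse holds as well. When \eqref{crit} fails, there is a $\mu$ of growth $\Lambda$ with $\langle\mu(t,z),z\rangle=0$ for which all final states lie in a single ball. Thus $r\sqrt{\log r}\,(\log\log r)^a$, $a\ge0$, is an admissible growth exactly when $a\le1$.

Our second answer concerns the heat equation with the same resetting jumps, but with controls supported in an interior Lipschitz subdomain $\omega$. Every perturbation of growth $r\exp(-\kappa\sqrt{\log r})$ preserves $F_A$-controllability if $\kappa\sqrt T>c_*$. If $\kappa\sqrt T<c_*$, some such perturbation makes the reachable set nowhere dense. Here $c_*$ is the exponential rate in the spectral inequality for $\omega$. In particular, boundedness in \cite[Theorem 4.2]{AM} cannot be weakened to sublinear growth.

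Sharpness always refers to abstract nonlinearities, as in \cite{AM}. Both counterexamples are nonlocal and depend on time.

The closest earlier work on the first problem concerns density of the range of a nonlinear parabolic flow, a question going back to Bardos and Tartar \cite{BT}. Fabre, Puel and Zuazua \cite{FPZ} proved density for heat equations with globally Lipschitz local nonlinearities. For the second problem, Qin and Wang \cite{QW} and Phung, Wang and Xu \cite{PWX} treated linear heat equations with localized impulses. The control cost in \cite[Theorem 3.1]{PWX} contains a factor $\exp\sqrt{(c/T)\log(1/\varepsilon)}$, which is a linear counterpart of our threshold. Logarithmic thresholds are known for local nonlinearities when the control acts throughout a time interval; see Fern\'andez-Cara and Zuazua \cite{FZ} and the recent work of Chorfi, Et-tahri and Maniar \cite{CEM}. We know of no earlier sharp growth condition for either of our two problems.

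Two ideas are borrowed. Lemma \ref{cut} is the Lyapunov--Perron formula (see \cite{H}), with a spectral cut that we let move along the slope of a convex weight, in the spirit of logarithmic convexity \cite{AN}. Successive exchanges of eigenvectors were used by Eden, Zelik and Kalantarov \cite{EZK} to produce superexponential decay. We need a version that is skew-adjoint and has the optimal size on short time intervals.

The remaining sections have the following content.

$\bullet$ Section 2 fixes the notation and the assumptions.

$\bullet$ Section 3 constructs impulses for the linear system with a large source term.

$\bullet$ Section 4 deduces $F_A$-controllability from Schauder's theorem and proves the necessity of \eqref{crit}.

$\bullet$ Section 5 treats the heat equation and proves the sharpness of the second threshold.

\section{Preliminaries}

The following assumption is in force throughout.

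$(A_1)$ $\dim H=\infty$, and $H$ has an orthonormal basis $(e_k)$ with $Ae_k=-\lambda_ke_k$, where $A$ is self-adjoint and $0\le\lambda_1\le\lambda_2\le\dots\to\infty$.

Let $S(t)=e^{tA}$. Let $P_\lambda$ be the orthogonal projection onto $\operatorname{span}\{e_k:\lambda_k\le\lambda\}$, and let $Q_\lambda=I-P_\lambda$. On $P_\lambda H$ the operator $S(t)$ is defined for all real $t$, and
\begin{equation}\label{dich}
\|S(t)Q_\lambda\|\le e^{-\lambda t}\quad(t\ge0),\qquad
\|S(t)P_\lambda\|\le e^{-\lambda t}\quad(t\le0).
\end{equation}

A \emph{growth function} is a continuous nondecreasing map $\Lambda:[0,\infty)\to(0,\infty)$. The class $\mathcal N(\Lambda)$ consists of the maps $\mu:[0,b]\times H\to H$ that are measurable in $t$, continuous in $z$, and satisfy $\|\mu(t,z)\|\le C_0\Lambda(\|z\|)$ for some constant $C_0>0$.

\begin{definition}
A mild solution of \eqref{sys} is a piecewise continuous, left-continuous function that satisfies the initial and jump conditions and
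\[
z(t)=S(t-t_k)z(t_k^+)+\int_{t_k}^tS(t-s)\mu(s,z(s))\,ds,\qquad t_k<t\le t_{k+1},\quad 0\le k\le p,
\]
where $z(t_0^+)=z_0$.
\end{definition}

\begin{definition}
System \eqref{sys} is $F_A$-controllable if, for all $z_0,h\in H$, $\varepsilon>0$ and every finite-dimensional subspace $D\subset H$, there are $v_1,\dots,v_p\in U$ and a mild solution with
\[
\|z(b)-h\|\le\varepsilon,\qquad \pi_Dz(b)=\pi_Dh .
\]
Here $\pi_D$ is the orthogonal projection onto $D$.
\end{definition}

Uniqueness of solutions is not assumed, but it holds in both of our counterexamples. The next two assumptions are used only where they are mentioned.

$(A_2)$ $\Lambda(r)/r$ is nondecreasing for large $r$.

$(A_3)$ There are $n\ge1$ and $c_1,c_2>0$ such that $|\sqrt{\lambda_k}-c_1k^{1/n}|\le c_2$ for all $k$.

Under $(A_2)$ the function
\[
m(\rho)=e^{-\rho^2}\Lambda(e^{\rho^2})
\]
is eventually nondecreasing. The substitution $r=e^{\rho^2}$ shows that \eqref{crit} is equivalent to
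\begin{equation}\label{critm}
\int^\infty\frac{d\rho}{m(\rho)}=\infty .
\end{equation}

To treat impulse operators whose range is not dense, we put, for $\lambda\ge\lambda_1$,
\begin{equation}\label{cstar}
\mathcal C(\lambda)=\sup_{0\ne\varphi\in P_\lambda H}\frac{\|\varphi\|}{\|D_p^*\varphi\|},
\qquad
c_*=\liminf_{\lambda\to\infty}\frac{\log\mathcal C(\lambda)}{\sqrt\lambda}\in[0,\infty].
\end{equation}
For $\kappa>0$ we define
\[
\Lambda_\kappa(r)=1\quad(r\le e^{\kappa^2}),\qquad
\Lambda_\kappa(r)=re^{-\kappa\sqrt{\log r}}\quad(r\ge e^{\kappa^2}).
\]
This is a $1$-Lipschitz growth function, and $\Lambda_\kappa(r)\le r$ for $r\ge1$.

\begin{lemma}\label{comp}
Let $[a,a']\subset[0,b]$. The map $f\mapsto\int_a^{\cdot}S(\cdot-s)f(s)\,ds$ is compact from $L^2(a,a';H)$ to $C([a,a'];H)$. For $\mu\in\mathcal N(\Lambda)$, the map $z\mapsto\mu(\cdot,z(\cdot))$ is continuous from $C([a,a'];H)$ to $L^2(a,a';H)$.
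\end{lemma}

\begin{proof}
The $P_\lambda$ part of the first map is compact by the Arzel\`a--Ascoli theorem. Its $Q_\lambda$ part has norm at most $(2\lambda)^{-1/2}$ by \eqref{dich}. The second statement follows from dominated convergence.
\end{proof}

\section{Controllability of the linear system with a source}

We move the origin of time to $t_p$ and consider
\begin{equation}\label{lin}
z(t)=S(t)(w+D_pv)+\int_0^tS(t-s)f(s)\,ds,\qquad 0\le t\le T.
\end{equation}
The vector $w$ stands for $(I+B_p)z(t_p)$. We look for a tube $\|z(t)\|\le r(t)$ inside which the system can be steered, whatever source the nonlinearity produces there.

\begin{definition}\label{tol}
System \eqref{lin} \emph{tolerates} $\Lambda$ if the following holds for all $w\in H$, $C_0>0$, $\varepsilon\in(0,1)$ and every compact set $Y\subset H$. There are a continuous function $r:[0,T]\to(0,\infty)$ and a continuous affine map $V:L^2(0,T;H)\times H\to U$ with finite-dimensional range such that
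\begin{equation}\label{adm}
y\in Y,\qquad \|f(t)\|\le C_0\Lambda(r(t))\ \text{ a.e.}
\end{equation}
implies, for $v=V(f,y)$,
\[
\|z(t)\|\le r(t)\quad(0\le t\le T),\qquad \|z(T)-y\|\le\varepsilon .
\]
\end{definition}

\begin{lemma}\label{cut}
Let $\psi:[0,T]\to(0,\infty)$ be continuous and nonincreasing, and let $\nu=\psi(T)$. For $f\in L^2(0,T;H)$ and $y\in H$ put
\[
\zeta(t)=S(t-T)P_\nu y+\int_0^tS(t-s)Q_{\psi(s)}f(s)\,ds-\int_t^TS(t-s)P_{\psi(s)}f(s)\,ds .
\]
Then $(f,y)\mapsto\zeta(0)$ is a bounded linear map into $P_{\psi(0)}H$, and
\begin{gather}
\zeta(t)=S(t)\zeta(0)+\int_0^tS(t-s)f(s)\,ds,\label{duh}\\
\|\zeta(t)-S(t-T)P_\nu y\|\le\int_0^Te^{\psi(s)(s-t)}\|f(s)\|\,ds.\label{ker}
\end{gather}
\end{lemma}

\begin{proof}
Estimate \eqref{ker} follows from \eqref{dich}. Since $\psi\le\psi(0)$, we have $\zeta(0)\in P_{\psi(0)}H$. Finally,
\[
S(t)\zeta(0)=S(t-T)P_\nu y-\int_0^TS(t-s)P_{\psi(s)}f(s)\,ds,
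\]
and adding $\int_0^tS(t-s)f(s)\,ds$ gives \eqref{duh}.
\end{proof}

\begin{theorem}\label{lin1}
If $D_p$ has dense range and $\Lambda$ satisfies $(A_2)$ and \eqref{crit}, then \eqref{lin} tolerates $\Lambda$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The tube.} Fix $\rho_0\ge1$ such that $m$ is nondecreasing on $[\rho_0,\infty)$ and
\[
R:=e^{\rho_0^2}\ge1+\max_{y\in Y}\|y\|.
\]
For $K>0$, condition \eqref{critm} allows us to define $\rho$ on all of $[0,T]$ by
\[
\int_{\rho_0}^{\rho(t)}\frac{d\sigma}{m(\sigma)}=K(T-t).
\]
Then $\rho'=-Km(\rho)$, so $\rho$ is decreasing and convex. Put
\[
r=e^{\rho^2},\qquad \psi=-2\rho\rho'=2K\rho\,m(\rho).
\]
The function $\psi$ is nonincreasing, $r\ge r(T)=R$, and $\nu=\psi(T)\to\infty$ as $K\to\infty$. Convexity gives $2\rho(s)(\rho(t)-\rho(s))\ge\psi(s)(s-t)$, that is,
\begin{equation}\label{conv}
\rho(s)^2+\psi(s)(s-t)\le\rho(t)^2-(\rho(t)-\rho(s))^2,\qquad s,t\in[0,T].
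\end{equation}

\textbf{Step 2: The trajectory.} Assume \eqref{adm}, so that $\|f(s)\|\le C_0m(\rho(s))e^{\rho(s)^2}$. By \eqref{ker}, \eqref{conv} and the substitution $\sigma=\rho(s)$,
\[
\|\zeta(t)-S(t-T)P_\nu y\|
\le C_0r(t)\int_0^Tm(\rho(s))e^{-(\rho(t)-\rho(s))^2}ds
\le\frac{C_0\sqrt\pi}{K}\,r(t).
\]
Also, \eqref{conv} with $s=T$ gives $e^{\nu(T-t)}\le r(t)/R$. Fix $K$ so large that $C_0\sqrt\pi R/K\le\varepsilon/3$ and $\|Q_\nu y\|\le\varepsilon/3$ on $Y$. Then
\begin{equation}\label{zeta}
\|\zeta(t)\|\le\frac{R-1+\varepsilon/3}{R}\,r(t),\qquad \|\zeta(T)-y\|\le\frac{2\varepsilon}3 .
\end{equation}

\textbf{Step 3: The impulse.} For $\alpha>0$ let
\[
V(f,y)=D_p^*(\alpha I+D_pD_p^*)^{-1}(\zeta(0)-w).
\]
By \eqref{duh},
\[
z(t)-\zeta(t)=-S(t)\,\alpha(\alpha I+D_pD_p^*)^{-1}(\zeta(0)-w).
\]
Since $D_p^*$ is injective, the contractions $\alpha(\alpha I+D_pD_p^*)^{-1}$ tend strongly to zero as $\alpha\to0^+$, hence uniformly on compact sets. Under \eqref{adm} the vectors $\zeta(0)-w$ form a bounded subset of a finite-dimensional space. So for one small $\alpha$ we have $\|z(t)-\zeta(t)\|\le\varepsilon/3$ for all $t$ and all such $(f,y)$. Together with \eqref{zeta} and $r\ge R$, this proves the theorem.
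\end{proof}

\begin{theorem}\label{lin2}
If $\kappa\sqrt T>c_*$, then \eqref{lin} tolerates $\Lambda_\kappa$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The tube.} Choose $c>c_*$ and $\theta\in(0,1)$ with
\begin{equation}\label{theta}
c\sqrt{1+\theta}<\kappa\sqrt{(1-\theta)T}.
\end{equation}
Let $\lambda\to\infty$ along a sequence on which $\mathcal C(\lambda)\le e^{c\sqrt\lambda}$. Put
\begin{gather*}
\nu=\frac{\lambda}{1+\theta},\qquad R=1+\|w\|+\max_{y\in Y}\|y\|,\qquad E=1+2\|D_p\|e^{c\sqrt\lambda},\\
r(t)=Re^{\nu(T-t)}\big(1+Ee^{-\theta\nu t}\big).
\end{gather*}
We claim that
\[
\delta_\lambda:=C_0\int_0^Te^{-\nu(T-s)}\Lambda_\kappa(r(s))\,ds\to0 .
\]
On $[0,\theta T]$ we have $\log r\ge\nu(1-\theta)T$. For large $\lambda$ the integrand there is at most $R(1+E)e^{-\kappa\sqrt{\nu(1-\theta)T}}$, which tends to zero by \eqref{theta}. On $[\theta T,T]$ we have $Ee^{-\theta\nu s}\le1$ for large $\lambda$, so the integrand is at most $2R\Lambda_\kappa(r(s))/r(s)$. This is bounded by $2R$ and tends to zero for each $s<T$. The claim follows.

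\textbf{Step 2: The impulse.} On $P_\lambda H$ the operator $G=P_\lambda D_pD_p^*$ satisfies $G\ge\mathcal C(\lambda)^{-2}I$. Hence $J=D_p^*G^{-1}$ satisfies $P_\lambda D_pJ=I$ and $\|J\|\le e^{c\sqrt\lambda}$. Take $\zeta$ from Lemma \ref{cut} with $\psi\equiv\nu$, and set
\[
V(f,y)=J(\zeta(0)-P_\lambda w).
\]
Assume \eqref{adm} and $\delta_\lambda\le1$. Then \eqref{ker} gives
\[
\|\zeta(t)\|\le Re^{\nu(T-t)},\qquad\|\zeta(T)-y\|\le\|Q_\nu y\|+\delta_\lambda .
\]
By construction $z(0)-\zeta(0)=Q_\lambda(w+D_pV(f,y))$, and this vector has norm at most $ERe^{\nu T}$. Therefore
\[
\|z(t)-\zeta(t)\|\le ERe^{\nu T-\lambda t}=Re^{\nu(T-t)}Ee^{-\theta\nu t}.
\]
It follows that $\|z(t)\|\le r(t)$ and
\[
\|z(T)-y\|\le\|Q_\nu y\|+\delta_\lambda+REe^{-\theta\nu T}.
\]
The right-hand side tends to zero uniformly on $Y$.
\end{proof}

\section{$F_A$-controllability of the semilinear system}

\begin{theorem}\label{pos}
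Assume $(A_1)$ and one of the following:

(i) $D_p$ has dense range, and $\Lambda$ satisfies $(A_2)$ and \eqref{crit};

(ii) $\Lambda=\Lambda_\kappa$ with $\kappa\sqrt{b-t_p}>c_*$.

\noindent Then \eqref{sys} is $F_A$-controllable for every $\mu\in\mathcal N(\Lambda)$, and one can take $v_1=\dots=v_{p-1}=0$.
\end{theorem}

\begin{proof}
Let $\|\mu(t,z)\|\le C_0\Lambda(\|z\|)$, and fix $z_0$, $h$, $D$ and $\varepsilon\in(0,1)$.

\textbf{Step 1: The solution up to $t_p$.} In both cases $\int^\infty dr/\Lambda(r)=\infty$. Thus, once $z(t_k^+)$ is known, the problem $\varrho'=C_0\Lambda(\varrho)$, $\varrho(t_k)=\|z(t_k^+)\|$, has a solution on $[t_k,t_{k+1}]$. The map
\[
f\mapsto\mu\Big(\cdot,\;S(\cdot-t_k)z(t_k^+)+\int_{t_k}^{\cdot}S(\cdot-s)f(s)\,ds\Big)
\]
preserves the set $\{f\in L^2(t_k,t_{k+1};H):\|f(t)\|\le C_0\Lambda(\varrho(t))\text{ a.e.}\}$. By Lemma \ref{comp} and Schauder's theorem it has a fixed point. By induction we obtain a mild solution on $[0,t_p]$ with zero controls. Fix one, and put $w=(I+B_p)z(t_p)$.

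\textbf{Step 2: The last interval.} Move the origin of time to $t_p$, and let
\[
Y=\{y\in h+D:\|y-h\|\le\varepsilon\}.
\]
Theorem \ref{lin1} or Theorem \ref{lin2} provides $r$ and $V$. Let $\mathcal K$ be the set of pairs $(f,y)$ satisfying \eqref{adm}. It is closed, bounded and convex in $L^2(0,T;H)\times H$. Write $z_{f,y}$ for the function \eqref{lin} with $v=V(f,y)$, and define
\[
\Phi(f,y)=\Big(\mu(\cdot,z_{f,y}(\cdot)),\ h-\pi_D\big(z_{f,y}(T)-y\big)\Big).
\]
Definition \ref{tol} gives $\Phi(\mathcal K)\subset\mathcal K$. The map $\Phi$ is continuous and compact, by Lemma \ref{comp} and because $V$ has finite-dimensional range. Let $(f,y)$ be a fixed point. Then $z=z_{f,y}$ is a mild solution on the last interval, and
\[
z(T)-h=(I-\pi_D)(z(T)-y).
\]
This vector is orthogonal to $D$ and has norm at most $\varepsilon$.
\end{proof}

\begin{remark}
Case (i) includes every $\mu$ of linear growth, with no smallness or Lipschitz condition. With $w=0$ and $D_p=I$, Step 2 also shows that, under $(A_2)$ and \eqref{crit}, the final states of the uncontrolled equation $z'=Az+\mu(t,z)$ are dense in $H$ as the initial state varies.
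\end{remark}

The necessity of \eqref{crit} rests on two lemmas. The first exchanges two eigenvectors by a skew-symmetric perturbation.

\begin{lemma}\label{swap}
Let $0\le a\le a'$ and $\theta>0$. There is a piecewise constant function $\ell$ with $|\ell|\le a'-a+6\pi/\theta$ such that the propagator over $[0,\theta]$ of
\[
X'=\begin{pmatrix}-a&-\ell(t)\\ \ell(t)&-a'\end{pmatrix}X
\]
is antidiagonal, with entries of modulus at most $e^{-a\theta}$.
\end{lemma}

\begin{proof}
Let $\delta=(a'-a)/2$. After removing the scalar factor $e^{-(a+a')t/2}$, the matrix of the system is
\[
N_\ell=\begin{pmatrix}\delta&-\ell\\ \ell&-\delta\end{pmatrix}.
\]
For constant $\ell>\delta$ and $q=\sqrt{\ell^2-\delta^2}$ we have $e^{tN_\ell}=\cos(qt)I+q^{-1}\sin(qt)N_\ell$. Choose $t\in(0,\pi/q)$ with $\sin qt=q/\ell$ and $\cos qt=\pm\delta/\ell$. With $s=2\delta/\ell$, the two choices give
\[
G_+(s)=\begin{pmatrix}s&-1\\1&0\end{pmatrix},\qquad
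G_-(s)=\begin{pmatrix}0&-1\\1&-s\end{pmatrix}.
\]
Direct multiplication shows that
\[
G_+(s)G_-(2s)G_+(s)=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
We realize this product with the successive values $2\ell_0,\ell_0,2\ell_0$, where $\ell_0=\delta+3\pi/\theta$. In each phase $q\ge3\pi/\theta$, so each lasts at most $\theta/3$. For the remaining time we set $\ell=0$, which contributes a diagonal factor. The bound on the entries follows from $\frac{d}{dt}|X|^2\le-2a|X|^2$.
\end{proof}

\begin{lemma}\label{mix}
Assume $(A_3)$. There is $\tau_0>0$ with the following property. For $0<\tau\le\tau_0$ and every integer $K\ge1$, there is a piecewise constant family $L(t)$, $0\le t\le\tau$, of skew-adjoint finite-rank operators such that $\|L(t)\|\le10^3K/\tau$ and every solution of $z'=(A+L(t))z$ satisfies
\[
\|z(\tau)\|\le e^{-K^2}\|z(0)\|.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Chains of eigenvectors.} Put $\sigma_k=\sqrt{\lambda_k}$, $\gamma=\sqrt{2/\tau}$ and $\beta=2\gamma/c_1$. Choose $\tau_0$ so that $\beta\ge1$ and $\gamma\ge2c_2$ for $\tau\le\tau_0$. Let
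\[
g(k)=\big\lceil(k^{1/n}+\beta)^n\big\rceil .
\]
The function $x\mapsto(x^{1/n}+\beta)^n$ has derivative at least $1$, so $g$ is injective. Moreover $\beta\le g(k)^{1/n}-k^{1/n}\le\beta+1\le2\beta$, and $(A_3)$ gives
\begin{equation}\label{gap}
\gamma\le\sigma_{g(k)}-\sigma_k\le5\gamma .
\end{equation}
The positive integers split into disjoint orbits $k,g(k),g(g(k)),\dots$. In each orbit keep the indices with $\sigma_k\le15K\gamma$, and call the result a chain if it is nonempty. There are finitely many chains. By \eqref{gap}, each has at most $16K$ sites, and its last site satisfies $\sigma_k\ge10K\gamma$. The eigenvalues at neighbouring sites differ by at most $5\gamma\cdot30K\gamma=300K/\tau$.

\textbf{Step 2: Exchanges.} Divide $[0,\tau]$ into $33K$ steps of length $\theta=\tau/(33K)$, and number the sites of each chain in increasing order. At odd steps apply Lemma \ref{swap} to the pairs of sites $(1,2),(3,4),\dots$. At even steps apply it to $(2,3),(4,5),\dots$. Let $L(t)$ vanish on all unpaired eigenvectors. The pairs used in one step span mutually orthogonal planes, so
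\[
\|L(t)\|\le(300+198\pi)K/\tau\le10^3K/\tau .
\]
Each step permutes the lines $\mathbb Re_k$. It therefore suffices to prove the decay for $z(0)=e_k$.

If $k$ lies in no chain, then $\|z(\tau)\|=e^{-\lambda_k\tau}\le e^{-K^2}$. Otherwise the solution moves along its chain by one site per step. It keeps its direction until it meets an end, where it waits one step and turns back. Hence it occupies the last site after at most $32K$ steps. By \eqref{gap}, during the next $K$ steps it visits only sites with $\sigma\ge5K\gamma$. These steps multiply its norm by at most
\[
\exp(-25K^2\gamma^2\cdot K\theta)=\exp(-50K^2/33)\le e^{-K^2}.
\]
The other steps do not increase the norm.
\end{proof}

\begin{theorem}\label{neg}
Assume $(A_1)$--$(A_3)$, and suppose that the integral in \eqref{crit} converges. Then there are $R>0$ and $\mu\in\mathcal N(\Lambda)$ with the following properties.

(a) $\mu$ is smooth in $z$, and Lipschitz in $z$ on bounded sets uniformly in $t$.

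(b) $\|\mu(t,z)\|\le\Lambda(\|z\|)$ and $\langle\mu(t,z),z\rangle=0$.

(c) For all $B_k$, $D_k$, $v_k$ and $z_0$, system \eqref{sys} has a unique mild solution, and $\|z(b)\|\le R$.
\end{theorem}

\begin{proof}
Put $R_j=\exp(4^j)$ and $\tau_j=10^3\,2^{j+1}/m(2^{j-1})$. Since $m$ is eventually nondecreasing and $\int^\infty d\rho/m(\rho)<\infty$, we have $\sum\tau_j<\infty$. Choose $j_0$ so that $m$ is nondecreasing on $[2^{j_0-1},\infty)$ and $\sum_{j\ge j_0}\tau_j\le\min\{T,\tau_0\}$. For $j\ge j_0$ let
\[
s_j=t_p+\sum_{i\ge j}\tau_i .
\]
These points decrease to $t_p$. Let $L_j$ be given by Lemma \ref{mix} with $\tau=\tau_j$ and $K=2^{j+1}$, so that $\|L_j(t)\|\le m(2^{j-1})$. Let $\chi_j:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,R_{j-1}]$ and to $1$ on $[R_j,\infty)$. Define
\[
\mu(t,z)=\chi_j(\|z\|)\,L_j(t-s_{j+1})z\qquad(s_{j+1}<t\le s_j,\ j\ge j_0),
\]
and $\mu=0$ at all other times.

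On a bounded set only finitely many $j$ contribute, which gives (a). If $\chi_j(\|z\|)\ne0$, then $m(2^{j-1})=\Lambda(R_{j-1})/R_{j-1}\le\Lambda(\|z\|)/\|z\|$. Since $L_j$ is skew-adjoint, (b) follows. By (b) and the energy identity, $\|z(t)\|$ is nonincreasing between impulses. Hence solutions are unique and global.

We claim that $\|z(s_{j+1})\|\le R_{j+1}$ implies $\|z(s_j)\|\le R_j$. If not, then $\|z\|>R_j$ on all of $[s_{j+1},s_j]$. On this interval $z$ solves the linear equation of Lemma \ref{mix}, so
\[
\|z(s_j)\|\le\exp(-4^{j+1})R_{j+1}=1,
\]
a contradiction. For large $j$ we have $\|z(s_j)\|\le\|z(t_p^+)\|\le R_j$. Downward induction now gives $\|z(b)\|\le\|z(s_{j_0})\|\le R_{j_0}$.
\end{proof}

\begin{remark}
This obstruction does not exist in finite dimensions, where (a) and (b) make the flow between impulses bijective. Here $\mu$ removes no energy itself. It only carries energy to the modes that $A$ damps quickly.
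\end{remark}

\section{Application}

Let $\mathcal O\subset\mathbb R^n$ be a smooth bounded connected open set, and let $\omega\subset\mathcal O$ be open and nonempty. We consider
\begin{equation}\label{heat}
\begin{cases}
\partial_tz=\sum_{i=1}^n\partial_{x_i}^2z+\mu(t,z(t))&\text{in }\mathcal O,\quad t\ne t_k,\\
z=0&\text{on }\partial\mathcal O,\\
\Delta z(t_k)=-z(t_k)-\mathbf 1_\omega v_k,&k=1,\dots,p,\\
z(0)=z_0.
\end{cases}
\end{equation}
Thus $H=U=L^2(\mathcal O)$, $B_k=-I$ and $D_k=-\mathbf 1_\omega$. Assumption $(A_1)$ holds with $\lambda_1>0$. The sharp Weyl law \cite{S},
\[
\#\{k:\lambda_k\le\lambda\}=c_{\mathcal O}\lambda^{n/2}+O(\lambda^{(n-1)/2}),\qquad c_{\mathcal O}>0,
\]
gives $(A_3)$. Theorems \ref{pos} and \ref{neg} therefore yield the following result.

\begin{theorem}
Let $\omega=\mathcal O$ and let $\Lambda$ satisfy $(A_2)$. The following statements are equivalent:

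(i) \eqref{heat} is $F_A$-controllable for every $\mu\in\mathcal N(\Lambda)$;

(ii) for every $\mu\in\mathcal N(\Lambda)$, the set of states reachable from $z_0=0$ at time $b$ is unbounded;

(iii) $\int^\infty dr/(\Lambda(r)\sqrt{\log r})=\infty$.
\end{theorem}

\begin{remark}
The positive result also covers superlinear local terms in one dimension. Take $\omega=\mathcal O=(0,\pi)$ and $H=U=H_0^1(0,\pi)$, normed by $\|z'\|_{L^2}$. If $F\in C^1(\mathbb R)$ and $F(0)=0$, then $\mu(z)=F\circ z$ is continuous on $H$, and
\[
\|\mu(z)\|\le\|z\|\sup_{|s|\le\sqrt\pi\|z\|}|F'(s)|.
\]
So the system is $F_A$-controllable in $H_0^1$ whenever $F'(s)=O(\sqrt{\log|s|}\,\log\log|s|)$ as $|s|\to\infty$. We do not claim that this is optimal among local nonlinearities.
\end{remark}

Now let $\overline\omega\subset\mathcal O$. The spectral inequality for sums of eigenfunctions and its optimality (see \cite{JL} and \cite[Section 5]{LL}) give constants $c',c''>0$ with $e^{c'\sqrt\lambda}\le\mathcal C(\lambda)\le e^{c''\sqrt\lambda}$ for all large $\lambda$. Hence $0<c_*<\infty$ in \eqref{cstar}.

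\begin{theorem}\label{loc}
Let $\omega$ be a Lipschitz domain with $\overline\omega\subset\mathcal O$, and let $\kappa>0$.

(a) If $\kappa\sqrt{b-t_p}>c_*$, then \eqref{heat} is $F_A$-controllable for every $\mu\in\mathcal N(\Lambda_\kappa)$.

(b) If $\kappa\sqrt{b-t_p}<c_*$, there is $\mu\in\mathcal N(\Lambda_\kappa)$ for which the set of all final states $z(b)$ is nowhere dense. This $\mu$ is $1$-Lipschitz in $z$ and takes its values in a fixed line.
\end{theorem}

\begin{proof}
Part (a) is Theorem \ref{pos}(ii). For (b), choose $c\in(0,c_*)$ and $\theta\in(0,1)$ such that
\begin{equation}\label{par}
\kappa<c\sqrt{\theta/T}.
\end{equation}
Move the origin of time to $t_p$. The state $z^+=-\mathbf 1_\omega v_p$ after the last jump vanishes outside $\omega$.

\textbf{Step 1: Test functions.} For integers $j\ge\lambda_1$, choose unit vectors $\varphi_j\in P_jH$ with $\|\varphi_j\|_{L^2(\omega)}=1/\mathcal C(j)$. Fix an integer $l\geq2$ with $(1-1/l)c_*>c$. Elliptic regularity gives $\|\varphi_j\|_{H^{4l}(\omega)}\le Cj^{2l}$. By interpolation,
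\[
\|\varphi_j\|_{H^4(\omega)}\le C\|\varphi_j\|_{L^2(\omega)}^{1-1/l}\|\varphi_j\|_{H^{4l}(\omega)}^{1/l}\le Cj^2\,\mathcal C(j)^{-(1-1/l)}.
\]
Since $\omega$ is Lipschitz, $\varphi_j|_\omega$ has an extension $\tilde\varphi_j$, compactly supported in $\mathcal O$, with $\|\tilde\varphi_j\|_{H^4(\mathcal O)}\le C\|\varphi_j\|_{H^4(\omega)}$. We have $\langle z^+,\varphi_j\rangle=\langle A^{-2}z^+,A^2\tilde\varphi_j\rangle$. Hence there is $j_0\ge4$, independent of $z^+$, such that
\begin{equation}\label{test}
|\langle z^+,\varphi_j\rangle|\le e^{-c\sqrt j}\,\|A^{-2}z^+\|,\qquad j\ge j_0 .
\end{equation}

\textbf{Step 2: The nonlinearity.} Let $\eta=\sum_{j\ge j_0}j^{-2}\gamma_j\varphi_j$, where the $\gamma_j$ are independent and uniformly distributed on $[-1,1]$. Then $\|\eta\|\le1$. Conditioning on the variables $\gamma_i$, $i\ne j$, shows that the event $|\langle\eta,\varphi_j\rangle|<j^{-4}$ has probability at most $j^{-2}$. These probabilities sum to less than $1$. So we can fix $\eta$, and then change the signs of the $\varphi_j$, to obtain $\langle\eta,\varphi_j\rangle\ge j^{-4}$ for all $j\ge j_0$. As $\|S(-s)\varphi_j-\varphi_j\|\le e^{js}-1$, it follows that
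\begin{equation}\label{sign}
\langle\eta,S(-s)\varphi_j\rangle\ge\tfrac12j^{-4},\qquad 0\le s\le j^{-6}.
\end{equation}
Let $\mu=0$ up to the last impulse, and afterwards let
\[
\mu(t,z)=\Lambda_\kappa\big(\min\{\|z\|,\exp(t^{-1/12})\}\big)\,\eta,\qquad 0<t\le T .
\]
This map belongs to $\mathcal N(\Lambda_\kappa)$ and is $1$-Lipschitz in $z$. Along a solution write $\mu(s,z(s))=a(s)\eta$. Then $a>0$ and
\begin{equation}\label{rep}
z(t)=S(t)z^++\int_0^ta(s)S(t-s)\eta\,ds .
\end{equation}

\textbf{Step 3: An upper bound for the impulse.} We show that there are constants $M_1$ and $C$, independent of the solution, such that
\begin{equation}\label{up}
M\ge\max\Big\{M_1,\int_0^Ta(s)\,ds\Big\}\quad\Longrightarrow\quad
\|A^{-2}z^+\|\le CM(\log M)^{36}e^{\kappa\sqrt{\log M}}.
\end{equation}
Let $\tau=(\log M)^{-24}$, with $M_1$ so large that $\tau\le\min\{1,T\}$. For $0<s\le t\le\tau$, formula \eqref{rep} gives $\|z(s)\|\ge\|S(t)z^+\|-M$. Integrating $a$ over $(0,t)$, we obtain
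\[
\Lambda_\kappa(r_t)\le M/t,\qquad\text{where}\quad r_t=\min\big\{(\|S(t)z^+\|-M)_+,\ \exp(t^{-1/12})\big\}.
\]
If $\Lambda_\kappa(r)\le u$, then $r\le u\exp(\kappa^2+\kappa\sqrt{\log u})$. This is clear for $r\le e^{\kappa^2}$. For larger $r$ it follows from $\sqrt{\log r}\le\kappa+\sqrt{\log u}$. Using also $\kappa\sqrt{\log(1/t)}\le\frac12\kappa^2+\frac12\log(1/t)$, we get
\[
r_t\le Nt^{-3/2},\qquad N=M\exp\big(2\kappa^2+\kappa\sqrt{\log M}\big).
\]
For $t\le\tau$ we have $t^{-1/12}\ge(\log M)^2$. If $M_1$ is large, then $\exp(\frac12t^{-1/12})$ exceeds both $N$ and $t^{-3/2}$. The minimum defining $r_t$ is then attained by its first entry, and
\[
\|S(t)z^+\|\le2Nt^{-3/2}\qquad(0<t\le\tau).
\]
For $t\ge\tau$ this gives $\|S(t)z^+\|\le2N\tau^{-3/2}e^{-\lambda_1(t-\tau)}$. Inserting both bounds in $A^{-2}z^+=\int_0^\infty tS(t)z^+\,dt$ proves \eqref{up}.

\textbf{Step 4: A lower bound for the impulse.} Fix $R>0$. Suppose that $\|z(T)\|\le R$ and that $M=\int_0^Ta(s)\,ds$ is large. Let $j=\lfloor\theta T^{-1}\log M\rfloor$. By \eqref{rep},
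\[
\langle z(T),S(-T)\varphi_j\rangle=\langle z^+,\varphi_j\rangle+\int_0^Ta(s)\langle\eta,S(-s)\varphi_j\rangle\,ds .
\]
For $s\ge j^{-6}$, the truncation in $\mu$ gives $a(s)\le e^{\sqrt j}$. Splitting the integral at $j^{-6}$ and using \eqref{test} and \eqref{sign}, we find
\[
\frac{M-Te^{\sqrt j}}{2j^4}\le\big(R+Te^{\sqrt j}\big)e^{jT}+e^{-c\sqrt j}\,\|A^{-2}z^+\|.
\]
Since $e^{jT}\le M^\theta$ and $\theta<1$, for large $M$ this yields
\[
\|A^{-2}z^+\|\ge\frac{M}{4j^4}\,e^{c\sqrt j}.
\]
By \eqref{par}, this contradicts \eqref{up} once $M$ exceeds a constant $M_0=M_0(R)$.

\textbf{Step 5: Compactness.} Every solution with $\|z(T)\|\le R$ therefore satisfies $\int_0^Ta(s)\,ds\le M_0$. By \eqref{up} with $M=\max\{M_0,M_1\}$, the corresponding vectors $A^{-2}z^+$ are bounded. Since $A^2S(T)$ is compact, the vectors $S(T)z^+$ lie in a compact set. The integral in \eqref{rep} at $t=T$ lies in $M_0$ times the closed convex hull of $\{0\}\cup\{S(s)\eta:0\le s\le T\}$, which is also compact. Thus the final states in any ball form a relatively compact set. As $\dim H=\infty$, the set of final states is nowhere dense.
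\end{proof}

\begin{remark}
The linear part of \eqref{heat} is $F_A$-controllable, by (a) with $\mu=0$ and $\kappa$ large. The nonlinearity in (b) satisfies the growth assumption of \cite{AM} with $d=\liminf\Lambda_\kappa(r)/r=0$. Hence the boundedness hypothesis of \cite[Theorem 4.2]{AM} cannot be replaced by $d=0$. The reset $B_p=-I$ serves only to make $z^+$ vanish outside $\omega$. If $p=1$, the same proof applies to any $B_1$ and shows that the states reachable from $z_0=0$ are nowhere dense.
\end{remark}

\begin{remark}
The threshold is explicit for $\mathcal O=(0,\pi)$ and $\omega=(a_1,a_2)$, $0<a_1<a_2<\pi$. The elements of $P_\lambda H$ are the functions $\sin x\;q(\cos x)$, where $q$ is a polynomial of degree less than $\lfloor\sqrt\lambda\rfloor$. By Markov's inequality, their $L^2$ norms on $\mathcal O$ and on $\omega$ are comparable, up to powers of $\lambda$, with the maxima of $|q|$ on $[-1,1]$ and on $[\cos a_2,\cos a_1]$. The ratio of these maxima is largest for the Chebyshev polynomial of the smaller interval. Therefore
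\[
c_*=\operatorname{arccosh}\frac{2+|\cos a_1+\cos a_2|}{\cos a_1-\cos a_2}.
\]
For $\omega=(\pi/3,2\pi/3)$, the critical value of $b-t_p$ is $\kappa^{-2}\log^2(2+\sqrt3)$.
\end{remark}

\section{Conclusion}

For the heat equation with resetting jumps and abstract nonlinearities, the admissible growth depends strongly on where the impulses act. Impulses on the whole domain withstand superlinear growth, and under $(A_2)$ the exact condition is \eqref{crit}. Impulses on an interior subdomain withstand the growth $r\exp(-\kappa\sqrt{\log r})$ if the last one comes more than $(c_*/\kappa)^2$ before the final time, and can fail if it comes less than $(c_*/\kappa)^2$ before it. We have not decided the case of equality, the threshold for several localized impulses without reset, or the optimal growth among local nonlinearities.

\end{document}
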